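# Online Greedy Learning for All Tolerances at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\epsilon$-quasi greedy regret of Lin, Li and Chen compares a learner with an offline greedy algorithm that may err by $\epsilon$ in each phase. When $\epsilon$ is given, this regret can be made polynomial in $1/\epsilon$, $\log T$, and the length $m$ and width $W$ of the decision class. We ask whether one algorithm can have such a guarantee for every $\epsilon$, as it can in classical bandits. We prove that it cannot, and we determine which guarantees can hold simultaneously. An explicit condition on a family of regret bounds $B(\epsilon)$ is sufficient on every accessible set system, and necessary in the worst case for $mW\le T\le W^{m/8}$. Both directions hold up to a factor $m\,\mathrm{polylog}\,T$. In particular, for $T=(mW)^\alpha$ in this range, the best coefficient in a simultaneous bound $\rho/\epsilon^2$ is $\rho=(mW)^{(1+o(1))\log_2\alpha}$ as $\alpha\to\infty$.

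## 1 Introduction

A greedy algorithm builds a solution in phases, each time adding the element of largest marginal reward. Lin, Li and Chen [8] studied how to learn its solution online when rewards are stochastic and the player observes the reward of every prefix she plays. Nearly equal marginal rewards are expensive to tell apart, so they introduced a *tolerance* $\epsilon$ and measured regret against the worst sequence whose every step is within $\epsilon$ of greedy. Their algorithm OG-LUCB takes $\epsilon$ as input and has regret $O(mW\Delta_{\max}\epsilon^{-2}\log T)$, where $\Delta_{\max}\le m$ bounds the loss of one round.

A smaller tolerance gives a stronger benchmark at a higher learning cost, and the right compromise depends on the unknown reward function. It is therefore natural to ask for *one algorithm that is good for every tolerance*. With a single phase, successive elimination already does this at no extra cost.

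With many phases there is a difficulty. To compare candidates at a fine tolerance, the player tries each of them many times. To keep her promise at a coarse tolerance, she must complete these trials to good solutions. So she must learn a completion for every candidate, including those she will reject. Each completion is a new greedy learning problem, subject to promises at still coarser tolerances, and each level of nesting multiplies the cost by about $mW$.

We show that this nesting is unavoidable, and we determine how deep it must go. Our results are as follows. (a) We define *admissible* families of regret bounds, and give an algorithm OG-NEST that attains each of them up to a factor $O(m\log^4T)$. (b) We prove a matching converse for horizons $mW\le T\le W^{m/8}$. (c) We deduce that no bound polynomial in $m$, $W$, $1/\epsilon$ and $\log T$ can hold for all $\epsilon$, and we find the optimal coefficient of $1/\epsilon^2$ in closed form, up to a factor $m\,\mathrm{polylog}\,T$. All proofs are in the appendices.

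**Related Work.** The model, the regret metric and the set system in our lower bound come from [8], as does the idea of a prize at the end of a weakly marked path. The lower bound in [8] concerns exact greedy regret and does not address several tolerances. For submodular rewards with full-bandit feedback, Tajdini, Jain and Jamieson [11] study a regret that optimizes over the greedy errors while allowing $T$ times their sum as slack. Its rates are powers of $T$. Lenient regret [10] ignores gaps below a given $\epsilon$ in classical bandits. Uniform-PAC algorithms [3] serve all accuracies at polynomial cost in tabular reinforcement learning, in contrast with our result.

Adaptation is known to be costly for unknown smoothness in continuum-armed bandits [9, 5]. The form of our characterization follows Lattimore's Pareto regret frontier [6], whose benchmarks are individual arms. Our algorithm uses successive elimination [4], nested rollouts [1, 2], and the idea from conservative bandits [13] of spending a surplus over a baseline on exploration. Here there is a continuum of baselines, whose values the player never learns.

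## 2 Preliminaries

### 2.1 The Online Problem

We use the model of [8]. An *accessible set system* $(E,\mathcal F)$ is a family of subsets of a finite set $E$ such that $\emptyset\in\mathcal F$ and every nonempty member has an element whose removal gives another member. Put $\mathcal N(S)=\{e\notin S:S\cup\{e\}\in\mathcal F\}$. We assume $|S|\le m$ and $|\mathcal N(S)|\le W$ for all $S\in\mathcal F$, where $W\ge2$. A *decision sequence* $\sigma=\langle S_0,\dots,S_k\rangle$ starts at $S_0=\emptyset$ and adds an element $s_i\in\mathcal N(S_{i-1})$ in phase $i$. It is *maximal* if $\mathcal N(S_k)=\emptyset$.

The reward functions $f_1,f_2,\dots:\mathcal F\to\mathbb R$ are i.i.d. with unknown mean $\bar f$. The value $f_t(\emptyset)$ is a constant, and every marginal reward $f_t(e|S)=f_t(S\cup\{e\})-f_t(S)$ lies in $[0,1]$. In round $t$ the player chooses a sequence $\sigma^t$, observes $f_t$ on all its sets, and gains $f_t$ of its last set. We write $v(\sigma)=\bar f(S_k)$.

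A maximal sequence is *$\epsilon$-quasi greedy* if $\bar f(s_i|S_{i-1})\ge\max_{e}\bar f(e|S_{i-1})-\epsilon$ in every phase. Let $V_\epsilon$ be the smallest value $v(\sigma)$ of such a sequence. The *$\epsilon$-quasi greedy regret* is
$$R_\epsilon(T)=\mathbb E\sum_{t=1}^T\big(V_\epsilon-v(\sigma^t)\big).$$
It is non-increasing in $\epsilon$. Its terms can be negative, which our algorithm exploits.

### 2.2 Regret Profiles

Fix a horizon $T\ge2$. A *profile* is a non-increasing function $B:\mathcal E\to[1,\infty)$ on a set of tolerances $\mathcal E\subseteq(0,\frac1{50}]$. An algorithm *achieves* $B$ if $R_\epsilon(T)\le B(\epsilon)$ for all $\epsilon\in\mathcal E$ and all reward distributions. Define
$$\Lambda_j=\binom{m+j-1}{j}W^j\qquad(j\ge0).$$
Then $(mW)^j/j!\le\Lambda_j\le(mW)^j$ and $W\le\Lambda_{j+1}/\Lambda_j\le mW$.

**Definition 2.1** (Ladder). For $\epsilon_1,\dots,\epsilon_K\in\mathcal E$, put $A_0=T$ and $A_j=\Lambda_j/\epsilon_j^2$. The sequence is a *ladder* for $B$ if
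$$B(\epsilon_1)<T\qquad\text{and}\qquad B(\epsilon_{j+1})<\sqrt{A_j}\quad(1\le j<K).$$
The empty sequence ($K=0$) is also a ladder.

**Definition 2.2** (Admissibility). The profile $B$ is *admissible* if, for every ladder $\epsilon_1,\dots,\epsilon_K$ and every $\epsilon\in\mathcal E$,
$$B(\epsilon)\ge\min\{A_K,\ \Lambda_{K+1}/\epsilon^2\}.\tag{1}$$

Informally, a ladder forces $A_j$ rounds of exploration, spread over $\Lambda_j$ subproblems. A total loss of $\sqrt{A_j}$ in these rounds can hide in the noise, so any smaller budget forces another level. Condition (1) leaves two options for tolerance $\epsilon$: pay for all $A_K$ rounds, or pay to solve all the subproblems. The case $K=0$ is the single-tolerance cost $\min\{T,mW/\epsilon^2\}$.

## 3 Nested Online Greedy and Algorithm OG-NEST

Call a decision sequence *$n$-good* if each of its steps is within $n^{-1/2}$ of the best expected marginal reward. By convention, every sequence is $0$-good. For an admissible profile, define
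$$\nu(x)=\sup\{\epsilon^{-2}:\epsilon\in\mathcal E,\ B(\epsilon)<x\},\qquad\sup\emptyset=0.$$
A $\nu(x)$-good maximal sequence is thus $\epsilon$-quasi greedy whenever $B(\epsilon)<x$. Let $\ell=16\ln(2T)$, and write $\sigma e$ for $\sigma$ extended by the element $e$.

Subroutine 1 has parameters $n_1\ge\dots\ge n_d\ge n_{d+1}=0$. It eliminates candidates from coarse to fine precision. Before testing a candidate at precision $n_i$, it learns a completion at precision $n_{i+1}$. Its plays are *requests*, which the main algorithm serves.

**Subroutine 1** Nest$(\sigma,j)$

```
while σ is not maximal:
    S ← last set of σ;  C ← N(S)
    for each stage i = d, d−1, ..., j with n_i > 0:
        for each e in C:
            π ← Nest(σe, i+1)
            request π a total of ⌈ℓ n_i⌉ times      ▷ a batch of class i
            X(e) ← mean of f_t(e|S) over this batch
        C ← { e in C : X(e) ≥ max_C X − 1/(2√n_i) }
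    σ ← σe, for any e in C
return σ
```

Algorithm 2 follows each request by a play of a *reference* sequence, learned in the previous epoch. If the requests of some class earn much less than the reference, it raises an alarm and doubles the budget for their completions.

**Algorithm 2** OG-NEST (halted after $T$ rounds)

```
ref ← any maximal sequence
for epoch s = 1, ..., ⌈log₂ T⌉:
    x_1 ← min{2^s, T}
    x_{j+1} ← √(Λ_j ν(x_j)), up to the first index d with ν(x_d) = 0
    repeat                                           ▷ one attempt
        D_1, ..., D_{d−1} ← 0
        start Nest(⟨∅⟩, 1) afresh, with n_i = ν(x_i) for i ≤ d
        on each request π, of class i:
            play π in one round and ref in the next
            if i < d:
                D_i ← D_i + (reward of ref) − (reward of π)
                if D_i > 5mℓ x_{i+1}:                ▷ alarm
                    d ← i+1;  x_d ← 2 x_d;  abort the attempt
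    until Nest returns a sequence
    ref ← the returned sequence
play ref in all remaining rounds
```

### 3.1 Regret Bound of OG-NEST

**Theorem 3.1** (Admissible profiles are achievable). *Let $B$ be admissible. On every accessible set system and for every reward distribution, OG-NEST satisfies*
$$R_\epsilon(t)\le O(m\log^4T)\cdot B(\epsilon)\qquad\text{for all }\epsilon\in\mathcal E\text{ and }t\le T,$$
*where the implied constant is absolute.*

The key point is that alarms pay for themselves. Suppose a restart would exceed the budget of tolerance $\epsilon$. Then the requests that caused the alarm were $\epsilon$-quasi greedy. The reference beat them by a wide margin, so it also beat $V_\epsilon$ by that margin. This surplus has already been earned, and it covers the restart.

## 4 Explicit Bounds for All Tolerances

In this section $\mathcal E=(0,\frac1{50}]$. Larger tolerances inherit the bound at $\frac1{50}$.

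### 4.1 Known Time Horizon

Define
$$\rho_k=\Big(T\prod_{j=1}^k\Lambda_j^{2^{j-1}}\Big)^{1/(3\cdot2^{k-1}-1)},\qquad \Phi(T)=\min_{k\ge1}\ \max\{\Lambda_k,\rho_k\}.\tag{2}$$

**Theorem 4.1.** *The following profiles are admissible: (1) $B(\epsilon)=\Lambda_{k+1}/\epsilon^2+T^{1/2^k}$, for any integer $k\ge0$; (2) $B(\epsilon)=\Phi(T)/\epsilon^2$.*

For example, one algorithm has regret $\tilde O(m^3W^2/\epsilon^2+m\sqrt T)$ for all $\epsilon$. The coefficient $\Phi$ alternates between growth and plateaus. For $T=(mW)^\alpha$, its first pieces are as follows, up to constant factors.

| $\alpha$ | $[1,3]$ | $[3,5]$ | $[5,10]$ | $[10,16]$ |
|---|---|---|---|---|
| $\Phi(T)$ | $\sqrt{mWT}$ | $(mW)^2$ | $mW\,T^{1/5}$ | $(mW)^3$ |

### 4.2 Unknown Time Horizon

Run OG-NEST successively with horizons $T'=2,4,8,\dots$ and profiles $\Phi(T')/\epsilon^2$. Theorem 3.1 also covers the last, unfinished run. Since $\Phi$ is non-decreasing and $\Phi(2T)\le\sqrt2\,\Phi(T)$, we obtain
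$$R_\epsilon(T)=O\big(m\,\Phi(T)\,\epsilon^{-2}\log^5T\big)$$
without knowledge of either $T$ or $\epsilon$.

## 5 Lower Bound on Simultaneous Regret

In the *prize-collecting system* of [8], the player picks one element from each of $m$ disjoint sets of size $W$, in a fixed order.

**Theorem 5.1** (Achievable profiles are admissible). *Let $mW\le T\le W^{m/8}$. If a possibly randomized algorithm achieves a profile $B$ on the prize-collecting system, then $\lambda B$ is admissible for some $\lambda=O(m\log^{10}T)$.*

Theorems 3.1 and 5.1 together describe all worst-case trade-offs between tolerances in this range of $T$. We make no claim of tightness for longer horizons.

The effect is already visible with two tolerances $\epsilon_1<\epsilon_2$. Up to the factor $\lambda$, any nontrivial guarantee at $\epsilon_1$ forces regret $\min\{mW/\epsilon_1^2,\ (mW)^2/\epsilon_2^2\}$ at $\epsilon_2$. Longer ladders give the following.

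**Corollary 5.2** (No polynomial bound). *There is no constant $c$ such that the profile $(mW\epsilon^{-1}\log_2T)^c$ on $(0,\frac1{50}]$ is achievable on the prize-collecting system for all $m$, $W$ and $T$.*

Let $\rho^*$ be the infimum of the numbers $\rho\ge1$ for which the profile $\rho/\epsilon^2$ on $(0,\frac1{50}]$ is achievable on that system.

**Corollary 5.3** (The price of not knowing the tolerance). *For $mW\le T\le W^{m/8}$,*
$$\frac{\Phi(T)}{O(m\log^{10}T)}\le\rho^*\le O(m\log^4T)\,\Phi(T).$$
*Writing $T=(mW)^\alpha$, we have $\rho^*=(mW)^{(1+o(1))\log_2\alpha}$ as $\alpha\to\infty$, uniformly in $m$ and $W$.*

For instance, when $W=2$ and $T=2^{m/8}$, the price is $m^{(1+o(1))\log_2m}$. Any single tolerance needs only a coefficient polynomial in $m$.

## References

[1] D. P. Bertsekas, J. N. Tsitsiklis, and C. Wu. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 3:245–262, 1997.

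[2] T. Cazenave. Nested Monte-Carlo search. In *IJCAI*, 2009.

[3] C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In *NIPS*, 2017.

[4] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

[5] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

[6] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

[7] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[8] T. Lin, J. Li, and W. Chen. Stochastic online greedy learning with semi-bandit feedbacks. In *NIPS*, 2015.

[9] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. In *COLT*, 2018.

[10] N. Merlis and S. Mannor. Lenient regret for multi-armed bandits. In *AAAI*, 2021.

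[11] A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. In *NeurIPS*, 2024.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

# Appendix

Appendix A analyzes OG-NEST, and Appendix B proves the lower bound. Appendix C derives the explicit bounds.

## A Analysis for OG-NEST in Section 3

### A.1 Counting the Requests

The statements of this subsection hold for every realization of the rewards.

**Lemma A.1.** *Let $x_1\le T$ and $a_0=T$, and put $a_j=\Lambda_j\nu(x_j)$ and $x_{j+1}=\sqrt{a_j}$ for $j\ge1$. Then $\Lambda_{j+1}\nu(y)\le y$ whenever $j\ge0$ and $0\le y\le a_j$. In particular, $a_j\le x_j$ for $j\ge1$.*

*Proof.* Let $B(\epsilon)<y\le a_j$. We construct a ladder of length $j$ with $A_j>B(\epsilon)$. For $j=0$, take the empty ladder. Otherwise, the definition of $\nu$ gives $\epsilon_j$ with $B(\epsilon_j)<x_j$ and $\Lambda_j/\epsilon_j^2>B(\epsilon)$. If $j\ge2$, then $B(\epsilon_j)^2<a_{j-1}$, so there is $\epsilon_{j-1}$ with $B(\epsilon_{j-1})<x_{j-1}$ and $\Lambda_{j-1}/\epsilon_{j-1}^2>B(\epsilon_j)^2$. Continuing in this way ends with $B(\epsilon_1)<x_1\le T$.

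Condition (1) now gives $\Lambda_{j+1}/\epsilon^2\le B(\epsilon)<y$. Taking the supremum over $\epsilon$ proves the first claim. Each $a_j$ is either $0$ or at least $2$, so $x_{j+1}\le a_j$. Taking $y=x_{j+1}$ proves the second claim. □

**Lemma A.2.** *A run of Nest$(\langle\emptyset\rangle,1)$ makes at most $2\ell\Lambda_in_i$ requests of class $i$.*

*Proof.* A batch is identified by the current phase, stage and candidate in each of the $r$ calls on the stack. Along the stack, the phases strictly increase within $\{1,\dots,m\}$, and the stages strictly increase and end at $i$. Each candidate is one of at most $W$. By Vandermonde's identity, the number of batches of class $i$ is at most
$$\sum_{r=1}^i\binom mr\binom{i-1}{r-1}W^r\le\Lambda_i.$$
Each batch has $\lceil\ell n_i\rceil\le2\ell n_i$ requests. □

**Lemma A.3.** *An epoch has at most $1+\log_2T$ attempts. In each attempt:*

1. *$x_1\ge\dots\ge x_d$ and $d\le2+\log_2\log_2T$;*
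2. *each class $i\le d$ has at most $2\ell x_i$ requests;*
3. *each class $i<d$ has at most $2\ell x_{i+1}^2$ requests, and $x_{i+1}\ge1$.*

*Proof.* If $d=1$ initially, there are no requests and the claims are trivial. Otherwise, let $a_j$ be the numbers of Lemma A.1 for this epoch. Initially $x_{j+1}\le\sqrt{x_j}$, so $2\le a_{d-1}\le T^{2^{2-d}}$. This bounds $d$, which never increases.

We claim that $x_1,\dots,x_{d-1}$ always have their initial values, and that
$$\sqrt{a_{d-1}}\le x_d\le a_{d-1}.$$
This is true initially. At an alarm in class $i$, Lemma A.2 gives $5m\ell x_{i+1}<D_i\le2m\ell a_i$. Hence $2x_{i+1}\le a_i$, and the claim is preserved.

By the claim and Lemma A.1, the $x_i$ are non-increasing and $\Lambda_i\nu(x_i)\le x_i$ for all $i\le d$. For $i<d$ we also have $2\le\Lambda_i\nu(x_i)=a_i\le x_{i+1}^2$. Lemma A.2 now gives parts 2 and 3. Finally, each alarm at least doubles the last value $x_d$, which stays in $[1,T]$. □

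### A.2 Quality of the Requests

Let $\bar D_i$ be the sum of $v(\mathrm{ref})-v(\pi)$ over the pairs of rounds counted so far in $D_i$. Call a run *clean* if:

- every completed batch of class $i$ estimates its mean within $\frac14n_i^{-1/2}$;
- every counter satisfies $|D_i-\bar D_i|\le m\sqrt{q\ell/2}$ after $q$ pairs, for every $q$.

By Hoeffding's inequality, a batch fails with probability at most $2e^{-\ell/8}$. After $q$ pairs, $D_i-\bar D_i$ is a sum of $2q$ martingale differences, each with conditional range at most $m$. By the Azuma–Hoeffding inequality, it fails with probability at most $2e^{-\ell/2}$. Batches and counters can be indexed by their first round. So the run is clean except with probability at most
$$2Te^{-\ell/8}+2T^2e^{-\ell/2}\le1/T.$$

In a clean run, Lemma A.3(3) gives $|D_i-\bar D_i|\le m\ell x_{i+1}$. A counter overshoots its threshold by at most $m$. Therefore
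$$\bar D_i\le7m\ell x_{i+1}\ \text{ at all times},\qquad \bar D_i\ge4m\ell x_{i+1}\ \text{ at an alarm in class }i,\tag{3}$$
where $x_{i+1}$ is the value before doubling.

**Lemma A.4.** *In a clean run, suppose $\sigma$ is $n_j$-good. Then every request of class $i$ made during Nest$(\sigma,j)$ is $n_{i+1}$-good, and the returned sequence is $n_j$-good.*

*Proof.* By the accuracy of the batches, a best element of $\mathcal N(S)$ is never eliminated, and each survivor of stage $i$ is within $n_i^{-1/2}$ of it. Hence $\sigma$ stays $n_j$-good as it grows.

For the requests, use downward induction on $j$. There are none when $j=d+1$. At stage $i$, either $n_{i+1}=0$ or every candidate $e$ has survived stage $i+1$. Since $n_j\ge n_{i+1}$, the sequence $\sigma e$ is $n_{i+1}$-good. The induction hypothesis applies to Nest$(\sigma e,i+1)$, and it covers both the requests of that call and its output $\pi$. □

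### A.3 Proof of Theorem 3.1

Fix $\epsilon$ and $t\le T$, and put $b=B(\epsilon)$. The *loss* of a round playing $\sigma$ is $V_\epsilon-v(\sigma)\le m$. The case $b\ge T$ is trivial, so let $b<T$. Runs that are not clean contribute at most $m$ to the regret. A final request without its reference round also contributes at most $m$. We bound the remaining loss of a clean run up to time $t$.

**Step 1: early epochs.** Let $s_0$ be the first epoch with $x_1>b$, so that $2^{s_0}\le2b$. By Lemma A.3, an attempt in epoch $s$ lasts at most $4\ell d\,2^s$ rounds. The epochs $s\le s_0$ therefore lose $O(mb\log^3T)$ in total.

**Step 2: the reference and the classes $i<d$.** After epoch $s_0$, Lemma A.4 shows that the reference is always $\epsilon$-quasi greedy. Thus $v(\mathrm{ref})\ge V_\epsilon$, and reference rounds have non-positive loss.

Consider a class $i<d$ in one of these later attempts. If $x_{i+1}>b$, its requests are $\epsilon$-quasi greedy by Lemma A.4, and have non-positive loss. If $x_{i+1}\le b$, their total loss is at most $\bar D_i\le7m\ell b$, by (3).

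**Step 3: the class $d$.** In the first attempt of an epoch, this class is empty. In a later attempt it loses at most $2m\ell x_d$, which is at most $4m\ell b$ if $x_d\le2b$.

Suppose $x_d>2b$. The preceding attempt ended with an alarm in class $i=d-1$, at a time when $x_{i+1}$ had half the current value of $x_d$, and so exceeded $b$. Its requests of class $i$ therefore satisfied $v(\pi)\ge V_\epsilon$. By (3), the reference rounds paired with them had total loss
$$\sum\big(V_\epsilon-v(\mathrm{ref})\big)\le-\bar D_i\le-2m\ell x_d,$$
with the current value of $x_d$. This cancels the loss of class $d$. Each alarm is used only once, and its surplus is earned before it is spent.

After these cancellations, each attempt following epoch $s_0$ loses at most $7m\ell db$. There are $O(\log^2T)$ attempts, which proves the theorem. □

## B Proof of the Lower Bound in Section 5

Throughout, $mW\le T\le W^{m/8}$. Put $g=\lfloor m/4\rfloor$. Since $m\ge8$, we have $W^g\ge T$.

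### B.1 Coin Instances

The feasible sets of the prize-collecting system are the nodes of a complete $W$-ary tree of depth $m$. Give each non-root node $u$ a *coin* $p(u)\in[\frac14,\frac34]$. Draw independent variables $Z_t(u)\sim\mathrm{Bernoulli}(p(u))$, and set
$$f_t(u)=\tfrac12\big(\mathrm{depth}(u)+Z_t(u)\big),\qquad f_t(\mathrm{root})=0.$$
All marginal rewards lie in $[0,1]$. The expected marginal rewards of two siblings differ by half the difference of their coins, and so do the values of two leaves.

We may assume that the algorithm always plays to a leaf, since extending a sequence cannot lower its reward. It then observes exactly the variables $Z_t$ on its path. Let $N_u(t)$ be the number of visits to $u$ in the first $t$ rounds.

**Lemma B.1** (Change of measure). *Let $P,Q$ be the laws of the history up to a stopping time $\tau\le T$ under coins $p,q$. Then*
$$\mathrm{KL}(P\|Q)\le\tfrac{16}3\sum_u\mathbb E_P[N_u(\tau)]\,(p(u)-q(u))^2.$$
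*For any function $Y\in[0,y]$ of this history,*
$$\mathbb E_PY\le2\mathbb E_QY+2y\,\mathrm{KL}(P\|Q),\qquad \mathbb E_QY\le2\mathbb E_PY+2y\,\mathrm{KL}(P\|Q).$$

*Proof.* The first claim follows from the chain rule for relative entropy (see [7, Chapter 15]) and the bound $(p-q)^2/(q(1-q))$ on the Bernoulli divergence. The triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_PY}-\sqrt{\mathbb E_QY}\big|\le\sqrt y\,\|\sqrt P-\sqrt Q\|_2.$$
The other claims follow from $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$ [12, Section 2.4]. □

Let $u$ have depth less than $m-g$. To *plant an $\epsilon$-key at $u$*, choose a uniformly random downward path $u_1,\dots,u_g$ starting at a child of $u$. Add $3\epsilon$ to the coins on this path, and add $\frac18$ to the coins of all leaves below its end $u_g$. All coins constructed below stay in $[\frac14,\frac34]$.

**Lemma B.2.** *Let $P$ arise from $Q$ by planting an $\epsilon$-key at $u$, and let $0<\kappa\le\min\{(W-1)/(50\epsilon)^2,\ T/100\}$. For a stopping time $\tau$ that does not depend on the key, the average of $\mathrm{KL}(Q\|P)$ over keys is at most $\mathbb E_Q[N_u(\tau)]/(40\kappa)$.*

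*Proof.* Under $Q$, the history is independent of the key. So $u_i$ receives on average a fraction $W^{-i}$ of the visits to $u$. By Lemma B.1, the average divergence is at most
$$\Big(\frac{48\epsilon^2}{W-1}+\frac{W^{-g}}{12}\Big)\mathbb E_QN_u(\tau)\le\Big(\frac{48}{2500}+\frac1{1200}\Big)\frac{\mathbb E_QN_u(\tau)}{\kappa}.\qquad\square$$

### B.2 The Hard Instance

Set $\lambda_0=5000(2\log_2T)^{10}$ and $\lambda=25600\,m\lambda_0$. Suppose that an algorithm achieves $B$, but $\lambda B$ is not admissible. Choose a ladder $\epsilon_1,\dots,\epsilon_K$ for $\lambda B$ and a tolerance $\epsilon_{K+1}$ that violate (1), with $K$ as small as possible. Writing $b_j=B(\epsilon_j)$, we have
$$\lambda b_1<T,\qquad\lambda b_{j+1}<\sqrt{A_j}\ \ (1\le j<K),\qquad\lambda b_{K+1}<\min\{A_K,A_{K+1}\}.\tag{4}$$

For $1\le j\le K$ we have $\lambda b_j<A_{j-1}$, so minimality gives $A_j\le\lambda b_j$. Hence $b_{j+1}<b_j$, and
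$$\epsilon_1<\dots<\epsilon_{K+1}.$$
If $K\ge1$, it also follows that $A_1<T$ and $W\le A_K\le T^{2^{1-K}}$. Thus $K\le2^{K-1}\le\log_WT\le m/8$.

Put $h=\lfloor m/(4K)\rfloor$, or $h=1$ if $K=0$. Define
$$\beta=\frac{h(W-1)}8,\qquad\kappa_0=T,\qquad\kappa_j=\big\lfloor(50\epsilon_j)^{-2}\big\rfloor\ \ (j\ge1),\qquad z_j=\beta^j\kappa_j.$$
For $1\le j\le K$ we have $\beta\ge mW/(128K)$ and $\Lambda_j\le(2mW)^j/j!$. Therefore
$$\Lambda_j/\beta^j\le(256K)^j/j!\le(256e)^K\le(2\log_2T)^{10}.\tag{5}$$
Since $\kappa_j\ge1/(5000\epsilon_j^2)$ for $j\ge1$, (4) and (5) give
$$z_j\ge A_j/\lambda_0\ge1\qquad(0\le j\le K).\tag{6}$$

**Instance $\mathcal P$.** For $1\le j\le K$, *block $j$* consists of the depths $(j-1)h+1,\dots,jh$. Start with coin $\frac38$ on the leaves and $\frac12$ elsewhere. Then make the following independent random choices.

1. Each node whose children lie in block $j$ chooses a uniformly random *favored child*, whose coin becomes $\frac12+3\epsilon_j$.
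2. An $\epsilon_{K+1}$-key is planted at every node of depth $Kh$.

Because the tolerances increase, an $\epsilon_j$-quasi greedy sequence takes only favored children in blocks $j,\dots,K$, and then follows a key to its end. It reaches a leaf with coin $\frac12$, the largest leaf coin in $\mathcal P$.

Expectations without a subscript include the random choice of $\mathcal P$. For $u$ of depth $(j-1)h$, let $u^*$ be the node of depth $jh$ reached from $u$ through favored children.

### B.3 Forced Exploration

We measure how widely the visits are spread by
$$\Psi_j(t)=\sum_{\mathrm{depth}(u)=jh}\min\{N_u(t),\kappa_j\}.$$
The first lemma says that following favored children requires exploring their siblings.

**Lemma B.3.** *For $1\le j\le K$ and any stopping time $\tau\le T$ defined from the history alone,*
$$\mathbb E\Psi_j(\tau)\ge2\beta\;\mathbb E\sum_{\mathrm{depth}(u)=(j-1)h}\min\{N_{u^*}(\tau),\kappa_j\}.$$

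*Proof.* Write $\tilde N_c=\min\{N_c(\tau),\kappa_j\}$. Take a node $w$ with children in block $j$, and fix all random choices except its favored child. Let $\mathbb E_c$ refer to the instance in which that child is $c$.

For distinct children $c,c'$, stop at $\tau$ or as soon as either has $\kappa_j$ visits. Let $Y,Y'$ be their counts at that time. The two instances differ in only two coins, so their divergence is at most
$$48\epsilon_j^2\,\mathbb E_c[Y+Y']\le\mathbb E_c[Y+Y']/(50\kappa_j).$$
Lemma B.1 gives $\mathbb E_cY\le2\mathbb E_{c'}Y+\frac1{25}\mathbb E_c[Y+Y']$. We also have $Y\le\tilde N_c\le Y+Y'$ and $Y'\le\tilde N_{c'}$. Hence
$$\mathbb E_c\tilde N_c\le\mathbb E_c[Y+Y']\le\tfrac{25}{24}\big(\mathbb E_c\tilde N_{c'}+2\mathbb E_{c'}\tilde N_c\big).$$
Summing over ordered pairs gives
$$\sum_c\mathbb E_c\sum_{c'\ne c}\tilde N_{c'}\ \ge\ \frac{W-1}4\sum_c\mathbb E_c\tilde N_c.\tag{7}$$

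Whether $w$ lies on one of the paths from $u$ to $u^*$ is determined by the choices we fixed. We may therefore average (7) and sum it over the nodes $w\ne u^*$ on these paths. None of their unfavored children is an ancestor of another. By subadditivity of $\min\{\cdot,\kappa_j\}$, the left sides sum to at most $\mathbb E\Psi_j(\tau)$. On the right, each path contributes $h$ favored children, each visited at least as often as $u^*$. Finally, $h(W-1)/4=2\beta$. □

The next two lemmas show that the regret guarantees force the algorithm to follow favored children.

**Lemma B.4.** *For $1\le j\le K$, let $M_j$ count the rounds that take an unfavored child in block $j$. For every $y\ge1$, we have $\mathbb E\min\{M_j,y\}\le35\,b_j\sqrt y$.*

*Proof.* Fix $\mathcal P$ and put $\gamma=1/(8\sqrt y)$. Form $\mathcal P'$ by subtracting $\gamma$ from the coin of each leaf whose path takes an unfavored child in block $j$. In $\mathcal P'$, all $\epsilon_j$-quasi greedy sequences still have the largest possible value. Each round counted by $M_j$ loses at least $\gamma/2$, so $\mathbb E_{\mathcal P'}M_j\le2b_j/\gamma$. Lemma B.1 gives $\mathrm{KL}(\mathcal P'\|\mathcal P)\le11\gamma b_j$, and then
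$$\mathbb E_{\mathcal P}\min\{M_j,y\}\le4b_j/\gamma+22y\gamma b_j\le35\,b_j\sqrt y.\qquad\square$$

**Lemma B.5.** *Let $K\ge1$ and $w=\mathrm{root}^*$. Then $\mathbb P[N_w(T)<\kappa_1]\le\frac1{20}+\frac{64}\lambda$.*

*Proof.* Fix $\mathcal P$. Follow favored children from the root through all blocks, and then follow the key to its end $u$. Form $\mathcal P'$ by planting a further $\epsilon_1$-key at $u$. This is possible because $Kh+2g<m$.

In $\mathcal P'$, every $\epsilon_1$-quasi greedy sequence reaches a leaf with the largest coin, $\frac58$. A round that avoids $w$ loses at least $\frac1{16}$, so $\mathbb E_{\mathcal P'}[T-N_w(T)]\le16b_1$. Since $\kappa_1\le A_1/2500\le T/2500$, Markov's inequality gives
$$\mathbb P_{\mathcal P'}[N_w(T)<\kappa_1]\le32b_1/T\le32/\lambda.$$

Stop at time $T$ or at the $\kappa_1$-th visit to $w$, whichever comes first. By then $u$ has at most $\kappa_1$ visits. Lemma B.2 bounds the average of $\mathrm{KL}(\mathcal P\|\mathcal P')$ by $\frac1{40}$. Apply Lemma B.1 to the indicator of $\{N_w(T)<\kappa_1\}$, and average over the new key. □

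**Lemma B.6.** $\mathbb E\Psi_K(T)\ge z_K/4$.

*Proof.* For $K=0$ we have $\Psi_0(T)=T=z_0$. Let $K\ge1$. Let $\tau$ be the first time at which $\Psi_j\ge z_j$ for some $1\le j\le K$, or $T$ if there is no such time. This rule depends only on the history. Each $\Psi_j$ grows by at most one per round, so $\Psi_j(\tau)\le2z_j$ by (6). Put
$$X_0=\mathbb I\{\tau=T\},\qquad X_j=\Psi_j(\tau)/z_j\quad(1\le j\le K).$$
Then $\sum_{j=0}^KX_j\ge1$. We claim that
$$\mathbb EX_j\ge2(\mathbb EX_{j-1}-\eta_j)\qquad(1\le j\le K),\tag{8}$$
where $\eta_1=\frac1{20}+\frac{64}\lambda$ and $\eta_j=50\sqrt{\lambda_0}/\lambda$ for $j\ge2$.

For $j=1$, Lemma B.3 gives $\mathbb EX_1\ge2\,\mathbb P[\tau=T,\ N_w(T)\ge\kappa_1]$ with $w=\mathrm{root}^*$. Lemma B.5 then gives (8).

For $j\ge2$, we have $\kappa_j\le\kappa_{j-1}$. Summing over $u$ of depth $(j-1)h$,
$$\sum_u\frac{\min\{N_{u^*}(\tau),\kappa_j\}}{\kappa_j}\ge\sum_u\frac{\min\{N_{u^*}(\tau),\kappa_{j-1}\}}{\kappa_{j-1}}\ge\frac{\Psi_{j-1}(\tau)-\min\{M_j,2z_{j-1}\}}{\kappa_{j-1}}.$$
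The last step uses $\sum_u(N_u(\tau)-N_{u^*}(\tau))\le M_j$ and $\Psi_{j-1}(\tau)\le2z_{j-1}$. Lemmas B.3 and B.4 now yield
$$\mathbb EX_j\ge2\big(\mathbb EX_{j-1}-50b_j/\sqrt{z_{j-1}}\big).$$
By (4) and (6), this implies (8).

Let $s=\sum_{j=0}^K\mathbb EX_j\ge1$. Summing (8) gives $s\ge2(s-\mathbb EX_K-\sum_j\eta_j)$. Since $K\le m$, the choice of $\lambda$ ensures $\sum_j\eta_j\le\frac14$. Hence $\mathbb EX_K\ge\frac14$, and the lemma follows from $\Psi_K(T)\ge\Psi_K(\tau)$. □

### B.4 Proof of Theorem 5.1

Put $\kappa=\min\{(W-1)\kappa_{K+1},\lfloor T/100\rfloor\}$. By (4), $T>\lambda>100$, so $\kappa\ge1$.

Take a node $u$ of depth $Kh$, and fix all random choices except the key at $u$. Let $Q$ be the instance without this key. Stop at time $T$ or at the $\kappa$-th visit to $u$. Let $Y=\min\{N_u(T),\kappa\}$, and let $G$ count those of these $Y$ visits that reach the end of the key.

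Averaged over keys, $\mathbb E_QG=W^{-g}\mathbb E_QY\le\mathbb E_QY/100$. Applying Lemma B.1 for each key and then Lemma B.2, we get
$$\mathbb EG\le\big(\tfrac1{50}+\tfrac1{20}\big)\mathbb E_QY,\qquad\mathbb E_QY\le2\mathbb EY+\tfrac1{20}\mathbb E_QY.$$
Thus $\mathbb EG\le\frac12\mathbb EY$, and this remains true after averaging over the other random choices.

In $\mathcal P$, no leaf has value above $V_{\epsilon_{K+1}}$, and each round that does not reach the end of a key loses $\frac1{16}$. Summing over $u$ and applying Lemma B.6,
$$b_{K+1}\ge\frac1{32}\sum_u\mathbb E\min\{N_u(T),\kappa\}\ge\frac1{32}\min\Big\{1,\frac{\kappa}{\kappa_K}\Big\}\mathbb E\Psi_K(T)\ge\frac{\min\{z_K,\ \beta^K\kappa\}}{128}.$$

It remains to bound $\beta^K\kappa$. Since $\kappa_K\le T$, we have $\beta^K\lfloor T/100\rfloor\ge z_K/200$. By (5), or trivially when $K=0$,
$$\beta^K(W-1)\kappa_{K+1}\ge\frac{W\Lambda_K}{2\lambda_0\epsilon_{K+1}^2}\ge\frac{A_{K+1}}{2m\lambda_0}.$$
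Together with (6), these bounds give $b_{K+1}\ge\min\{A_K,A_{K+1}\}/\lambda$. This contradicts (4). □

## C Proofs of the Explicit Bounds

For $\rho>0$, define $y_1=T$ and $y_{j+1}=\sqrt{\Lambda_jy_j/\rho}$. Then
$$y_{k+1}^{2^k}=T\prod_{j=1}^k(\Lambda_j/\rho)^{2^{j-1}}.$$
Comparing with (2), we see that $y_{k+1}^2\le\rho$ if $\rho\ge\rho_k$, with equality at $\rho=\rho_k$.

**Proof of Theorem 4.1.** (1) Condition (1) is immediate when $K\le k$. On a longer ladder we would have $B(\epsilon_{j+1})<\sqrt{A_j}\le\sqrt{B(\epsilon_j)}$ for $j\le k$. This gives $B(\epsilon_{k+1})<T^{1/2^k}$, which is impossible.

(2) Let $\rho=\Phi(T)$, with the minimum in (2) attained at $k$. Condition (1) holds for $K<k$, because $\rho\ge\Lambda_k$. On any ladder, induction gives $B(\epsilon_j)<y_j$ and $A_j=\Lambda_jB(\epsilon_j)/\rho<y_{j+1}^2$. If $K\ge k$, then $A_k<\rho\le B(\epsilon)$ for every $\epsilon$. So $K=k$, and (1) holds. □

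**Proof of Corollary 5.2.** Suppose such a constant exists. We may take $c\ge1$. Let $W=2$ and $T=2^{m/8}$, with $m$ a large multiple of $8$. Increasing a profile preserves admissibility. So by Theorem 5.1, the profile $B(\epsilon)=m^K\epsilon^{-c}$ is admissible for some integer $K\ge1$ depending only on $c$.

Set $\epsilon_{K+1}=\frac1{50}$, and $\epsilon_j=1/B(\epsilon_{j+1})$ for $j=K,\dots,1$. Then $B(\epsilon_{j+1})<\sqrt{A_j}$ for all $1\le j\le K$. Also $B(\epsilon_1)$ is polynomial in $m$, and hence less than $T$. Thus $\epsilon_1,\dots,\epsilon_K$ is a ladder with $A_K>B(\epsilon_{K+1})$. But $B(\epsilon_{K+1})=50^cm^K<\Lambda_{K+1}$ for large $m$, which contradicts (1). □

**Proof of Corollary 5.3.** The upper bound follows from Theorems 3.1 and 4.1. For the lower bound, by Theorem 5.1 it suffices to show that $\Phi(T)\le2500\rho$ whenever $\rho\ge1$ and $B(\epsilon)=\rho/\epsilon^2$ is admissible.

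Let $k\ge0$ be the largest index with $\Lambda_k\le\rho$. Applying (1) with $\epsilon=\frac1{50}$ shows that every ladder of length $k$ has $A_k\le2500\rho$. If $k=0$, then
$$\Phi(T)\le\max\{mW,\sqrt{mWT}\}\le T\le2500\rho.$$

Let $k\ge1$, and suppose that $\rho_k>2500\rho$. Compute the $y_j$ with parameter $\rho_k$. Then $y_k=\rho_k^2/\Lambda_k\ge\rho_k$, and $y_j\ge y_{j+1}^2$ for $j<k$. Hence $y_j\ge\rho_k$ for all $j\le k$, and the equations $\epsilon_j^{-2}=2500\,y_j/\rho_k$ define tolerances in $(0,\frac1{50}]$. They satisfy $B(\epsilon_j)<y_j$ and $A_j=2500\,y_{j+1}^2$. So they form a ladder with $A_k=2500\rho_k>2500\rho$, a contradiction. Therefore $\Phi(T)\le\max\{\Lambda_k,\rho_k\}\le2500\rho$.

For the asymptotic formula, note that $\log_2T\le mW$. So $\rho^*$ and $\Phi(T)$ differ by a factor $(mW)^{O(1)}$, and it suffices to estimate $\Phi(T)$.

For $k=\lceil\log_2\alpha\rceil+1$ we have $T\le\Lambda_k^{2^{k-1}}$, and hence $\rho_k\le\Lambda_k$. This gives $\Phi(T)\le(mW)^{\log_2\alpha+2}$.

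In the other direction, put $k_0=\lfloor\log_2(\alpha/\log_2\alpha)\rfloor$. If $k<k_0$, then $\rho_k\ge T^{1/2^{k+1}}\ge(mW)^{\log_2\alpha}$. If $k\ge k_0$, then
$$\Lambda_k\ge(mW/k_0)^{k_0}=(mW)^{(1-o(1))\log_2\alpha},$$
because $T\le W^{m/8}$ implies $mW\ge\alpha$. These two cases give the matching lower bound on $\Phi(T)$. □
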